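\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\bX}{\mathbf X}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\glab}{\gamma_{\mathrm{lab}}}
\newcommand{\gscan}{\gamma_{\mathrm{scan}}}

\begin{document}

\title{How Much Supervision Closes the Gap? Exact Statistical and Computational Boundaries in Weakly Supervised Learning}
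\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the detection of an $s$-sparse difference between the means of two Gaussian classes in $\R^d$, from $n$ samples whose labels have correlation $\alpha$ with the true class. Yi, Wang, Yang, Caramanis and Liu located the information-theoretic boundary of this problem up to a constant factor, and its statistical query boundary up to powers of $\log d$. For identity covariance and $s=d^{\theta+o(1)}$ with $\theta<1/2$, we determine the information-theoretic boundary with its exact constant, for every $\alpha$. Assuming the $k$-part bipartite planted clique conjecture, we also determine the exact constant for arbitrary polynomial-time tests whenever $\alpha\ge n^{-1/4+\eps}$. Together these results give the precise degree of supervision at which the statistical-computational gap closes. Finally, without any conjecture, we find the statistical query boundary up to constants for all query budgets between polynomial and exhaustive. This removes the logarithmic gaps in the earlier bounds and corrects the rate that was proposed for that model.
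\end{abstract}

\section{Introduction}

Noisy labels can make a classification problem easier in two ways: they add information, and they can make the information in the covariates cheaper to extract. Yi et al.\ \cite{YWYCL} introduced a model in which both effects can be measured. The covariate $X\in\R^d$ comes from one of two equally likely Gaussian classes, whose means differ in at most $s$ coordinates. The observed label has correlation $\alpha\in[0,1]$ with the class. From $n$ samples, one must decide whether the two means coincide or have squared Mahalanobis distance at least $\gamma_n$.

Write $L=\log d$. For $s\le d^{1/2-\delta}$, it is shown in \cite{YWYCL} that the smallest detectable $\gamma_n$ has order $\sqrt{sL/n}\wedge sL/(\alpha^2n)$. For algorithms making polynomially many statistical queries, that paper proves the further lower bound $s/\sqrt n\wedge s/(\alpha^2n)$ and the upper bound $s\sqrt{L^3/n}\wedge sL^3/(\alpha^2n)$. It proposes $s/\sqrt n\wedge sL/(\alpha^2n)$ as the true rate. These results show that supervision narrows the gap between the two boundaries. They do not show how labels and covariates combine, or exactly where the gap closes, because both questions depend on the constants. They also leave open what algorithms outside the query model can do.

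We settle these questions, the computational ones under a planted clique assumption. Let the covariance be the identity and let $s=d^{\theta+o(1)}$ with $0\le\theta<1/2$. The detection constant of Ingster \cite{Ingster} and Donoho and Jin \cite{DJ} is
\[
\rho_\theta=\begin{cases}(1-\sqrt\theta)^2,&0\le\theta\le1/4,\\ 1/2-\theta,&1/4<\theta<1/2.\end{cases}
\]
Define
\begin{equation}\label{eq:boundaries}
\glab=\frac{8\rho_\theta\,sL}{\alpha^2n},\qquad
\gscan=4\Bigl(\sqrt{\alpha^4+4(1-\theta)sL/n}-\alpha^2\Bigr),\qquad
\gamma_n^*=\glab\wedge\gscan,
\end{equation}
with $\glab=\infty$ if $\alpha=0$. Under the conditions stated in \S\ref{sec:bg} and \S\ref{sec:main}, there are three regimes for each fixed $\eps\in(0,1)$.
\begin{enumerate}[label=(\roman*),wide,labelindent=0pt]
\item If $\gamma_n\le(1-\eps)\gamma_n^*$, no test does better than random guessing.
\item If $(1+\eps)\gamma_n^*\le\gamma_n\le(1-\eps)\glab\wedge sn^{-1/2-\eps}$, an exhaustive search succeeds. No polynomial-time test does better than random guessing, unless Conjecture \ref{conj} is false.
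\item If $\gamma_n\ge(1+\eps)\glab\wedge20s\sqrt{L/n}$, a test with running time $O(nd)$ succeeds.
\end{enumerate}
When $\alpha$ exceeds $n^{-1/4}$ by a polynomial factor, both minima are attained by their first terms, so the three regimes meet with matching constants. For $\theta>0$, regime (ii) disappears at
\begin{equation}\label{eq:alphac}
\alpha_c=\Bigl(A_\theta\,\frac{sL}{n}\Bigr)^{1/4},\qquad
A_\theta=\frac{\rho_\theta^2}{1-\theta-\rho_\theta}=
\begin{cases}(1-\sqrt\theta)^3/(2\sqrt\theta),&\theta\le1/4,\\ (1-2\theta)^2/2,&\theta>1/4.\end{cases}
\end{equation}

\subsection{Further Related Work, Contribution, and Notation}

At $\alpha=0$ the problem is sparse mixture detection. Verzelen and Arias-Castro \cite{VAC} found its minimax rate up to constants. Its hardness has been studied through statistical queries \cite{FLWY}, low-degree polynomials \cite{LWB}, and reductions from variants of planted clique \cite{BB19,BB20}, following the work of Berthet and Rigollet \cite{BR} on sparse PCA. These reductions concern unlabeled mixtures and are tight up to subpolynomial factors. At $\alpha=1$ the problem is that of sparse normal means \cite{Ingster,DJ}.

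The closest result with partial supervision is due to Azar and Nadler \cite{AN}. Their model has a few clean labels and many unlabeled samples. They prove a low-degree lower bound with the constant $1/2-\theta$, which equals $\rho_\theta$ for $\theta\ge1/4$ and is smaller otherwise. Their information-theoretic bounds concern exact support recovery.

Our contribution has three parts.
\begin{enumerate}[label=(\roman*),wide,labelindent=0pt]
\item We find the exact information-theoretic boundary for every $\alpha$ (Theorems \ref{thm:infolow} and \ref{thm:infoup}). Our scan test works for every known covariance matrix, which also removes the condition number from the information-theoretic upper bound of \cite{YWYCL}.
\item We give an average-case reduction that loses nothing in the constant of $\glab$, and a matching test (Theorems \ref{thm:complow} and \ref{thm:compup}). This yields the critical level \eqref{eq:alphac}.
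\item In the oracle model of \cite{YWYCL}, we show that the boundary for $d^{\Theta(k)}$ queries has order $s\sqrt{L/(kn)}\wedge sL/(\alpha^2n)$ (Theorem \ref{thm:sq}). For polynomial budgets, this confirms the second term of the rate proposed there and shows that the first term is too small by a factor $\sqrt L$.
\end{enumerate}
The exact constants are proved for diagonal covariance only, and the lower bound in (ii) is conditional. For $\alpha\le n^{-1/4+o(1)}$, we determine the polynomial-time boundary only up to a factor $n^{o(1)}$.

Several tools come from earlier work. Pairing a scan with a second test to obtain an exact boundary follows Butucea and Ingster \cite{BI}. Our efficient test combines higher criticism \cite{DJ} with diagonal thresholding \cite{JL}. The reduction uses Gaussian cloning \cite{BBH}, as well as the tensor unfoldings and Bernoulli rotations of \cite{BB20}. Its first step is a central limit theorem for tensor products, which we prove by Lindeberg's method; see \cite{Mik} for related theorems. The query lower bound refines the average correlation argument of \cite{FGRVX,FLWY,YWYCL}. Searching over $k$-sparse directions to trade time for signal strength is known from sparse PCA \cite{DKWB}.

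\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The indicator vector of a set $S$ is $1_S$. The all-ones vector is $\one$, and $P=\mathrm I_n-\one\one^\top/n$ is the centering matrix. A bar over a vector denotes the average of its entries. The letters $g$ and $G$ denote arrays of independent $N(0,1)$ variables. Minimum and maximum are $\wedge$ and $\vee$. ``With high probability'' means with probability $1-o(1)$.

\section{Background}\label{sec:bg}

We first state the testing problem and then the two notions of efficient computation.

\subsection{Problem Setup}

Let $Z$ be uniform on $\{\pm1\}$, let $\sigma\in\{\pm1\}$ have mean $\alpha$, and let $Z,\sigma,g$ be independent. We observe $n$ independent copies of
\[
Y=\sigma Z,\qquad X=\nu+Z\mu+\Sigma^{1/2}g.
\]
This is the model of \cite{YWYCL} with class means $\nu\pm\mu$. The vectors $\nu,\mu\in\R^d$ are unknown. The positive definite matrix $\Sigma$ and the numbers $s,\alpha$ are known. We test
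\[
\cG_0=\{(\nu,\mu):\mu=0\}\quad\text{against}\quad
\cG_1(\gamma_n)=\{(\nu,\mu):\|\mu\|_0\le s,\ 4\mu^\top\Sigma^{-1}\mu\ge\gamma_n\}.
\]
The risk of a test $\phi$ is $\sup_{\cG_0}\PP(\phi=1)+\sup_{\cG_1(\gamma_n)}\PP(\phi=0)$. A sequence of tests is \emph{powerful} if its risk tends to $0$. It is \emph{powerless} if the lower limit of its risk is at least $1$.

All parameters, including $\alpha$, may depend on $n$. Throughout the paper we assume
\begin{equation}\label{eq:regime}
s\to\infty,\qquad \frac{\log s}{\log d}\to\theta\in[0,1/2),\qquad \frac{sL}{n}\to0.
\end{equation}
Unless stated otherwise, $\Sigma=\mathrm I_d$. Rescaling the coordinates then covers every diagonal $\Sigma$.

\subsection{Computational Models}

The first model allows every randomized polynomial-time test. As is customary for average-case reductions, algorithms know the parameter sequences, and real arithmetic and Gaussian sampling have unit cost. Our assumption is the $k$-part bipartite planted clique conjecture of Brennan and Bresler \cite[Conjecture 2.3]{BB20}, which is also used in \cite{LBP}. We need it only for planted sets polynomially below the square-root threshold.

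\begin{conjecture}\label{conj}
Let $M,N\to\infty$ with $\log M\asymp\log N$. Let $K_1\le M^{1/2-c}$ and $K_2\le N^{1/2-c}$ for a constant $c>0$. Split $N$ columns into $K_2$ known blocks of equal size. Under the null hypothesis, a matrix is drawn uniformly from $\{\pm1\}^{M\times N}$. Under the alternative, one also chooses $K_1$ rows and one column from each block, uniformly at random, and sets this submatrix to $+1$. Every polynomial-time test between these hypotheses is powerless.
\end{conjecture}

The second model is the oracle model of \cite{YWYCL}, with a finite query space and with queries scaled to $[-1,1]$.

\begin{definition}[Statistical query model]\label{def:sq}
An algorithm has a finite set $\mathcal Q$ of functions $f:\{\pm1\}\times\R^d\to[-1,1]$. It submits at most $T$ of them adaptively, and its decision is a deterministic function of the answers. Let $0<\xi\le1/3$ and $H=\log(|\mathcal Q|/\xi)$. An oracle is \emph{valid} if, with probability at least $1-2\xi$, its answer to every $f\in\mathcal Q$ lies within
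\[
\tau_f=\frac Hn\vee\sqrt{\frac{2H\,[1-(\E f)^2]}{n}}
\]
of $\E f=\E f(Y,X)$.
\end{definition}

\section{Main Results}\label{sec:main}

In all statements, $\eps\in(0,1)$ is an arbitrary constant. The theorems are proved in Appendix \ref{app:main}.

\subsection{Information-theoretic Limits}

We begin with the lower bound.

\begin{theorem}\label{thm:infolow}
If $\gamma_n\le(1-\eps)\gamma_n^*$, then every test is powerless.
\end{theorem}

To interpret $\gscan$, put
\begin{equation}\label{eq:I}
I(\lambda)=\frac{n\alpha^2\lambda}{2}+\frac{n\lambda^2}{4},\qquad\text{so that}\qquad I(\gscan/4)=(1-\theta)sL.
\end{equation}
For small $\lambda=\|\mu\|^2$, the two terms of $I(\lambda)$ are the leading contributions of the labels and of the covariates to the Kullback--Leibler divergence. At $\gscan$ their sum matches the entropy $\log\binom ds$ of the support. The optimal test should therefore add the two kinds of evidence, whereas the test of \cite{YWYCL} examines them separately.

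For the upper bound, let $\bX$ be the $n\times d$ matrix with rows $(\Sigma^{-1/2}X_i)^\top$, and let $Y\in\{\pm1\}^n$ be the vector of labels. Put $w=PY/\|PY\|$. If $PY=0$, take any unit vector $w$ orthogonal to $\one$. Define
\[
U=\bX^\top w,\qquad P'=P-ww^\top.
\]
Set $\lambda=(1+\eps)\gscan/4$ and $\eta=\eps/8$. For each $s$-element set $S\subseteq[d]$, take a $\sqrt\eta$-net of the unit sphere of $\Sigma^{-1/2}\R^S$ with at most $(3/\sqrt\eta)^s$ points. Let $\mathcal N$ be the union of these nets. The test $\phi_{\mathrm{scan}}$ rejects when
\begin{equation}\label{eq:scan}
\max_{v\in\mathcal N}\Psi(v)\ge(2-3\eta)I(\lambda),\qquad
\Psi(v)=\alpha\sqrt{n\lambda}\,|\langle v,U\rangle|+\frac\lambda2\bigl(\|P'\bX v\|^2-n+2\bigr).
\end{equation}
We also need a coordinatewise test. Let $N_0=d\,\PP(|N(0,1)|\ge\sqrt{8\rho_\theta L})$. The test $\overline\phi$ rejects when at least one of the following holds:
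\begin{equation}\label{eq:efficient}
\begin{gathered}
\max_j|U_j|\ge\sqrt{2L},\qquad
\#\{j:|U_j|\ge\sqrt{8\rho_\theta L}\}\ge N_0+L\sqrt{N_0},\\
\max_j\|P\bX_{\cdot j}\|^2\ge n+4\sqrt{nL}.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:infoup}
For any sequence of known matrices $\Sigma$, the test $\phi_{\mathrm{scan}}$ is powerful if $\gamma_n\ge(1+\eps)\gscan$. For $\Sigma=\mathrm I_d$, the test $\phi_{\mathrm{scan}}\vee\overline\phi$ is powerful if $\gamma_n\ge(1+\eps)\gamma_n^*$.
\end{theorem}

Thus $\gamma_n^*$ is the exact minimax boundary. Since $\gscan\asymp\sqrt{sL/n}\wedge sL/(\alpha^2n)$, the first assertion also gives the rate of \cite{YWYCL} with no dependence on $\Sigma$.

\subsection{Computational Limits}

The next theorem is our main computational result.

\begin{theorem}\label{thm:complow}
Assume Conjecture \ref{conj} and $\log n\asymp\log d$. If
\[
\gamma_n\le(1-\eps)\glab\ \wedge\ s\,n^{-1/2-\eps},
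\]
then every polynomial-time test is powerless.
\end{theorem}

The reduction increases the risk by at most $o(1)$. Hence, if one assumes only that no polynomial-time test for the clique problem is powerful, the same weaker conclusion holds here.

The difficulty is that the reduction loses polynomial factors in signal strength, while we cannot afford to lose even a constant factor in $\glab$. We therefore simulate the label statistic exactly and draw the support from its posterior afterwards. Under this posterior, coordinates enter the support independently, with probabilities $\pi_i$ that range over many polynomial scales. Below $\glab$ we have $\sum_i\pi_i^2=o(1)$. So at each scale, the expected number of active coordinates is below the square root of the number of candidates, as in a hard clique instance. Tensor products of increasing order, all built from one such instance, generate these scales with a common vector of hidden classes.

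The matching upper bound is unconditional.

\begin{theorem}\label{thm:compup}
The test $\overline\phi$ runs in time $O(nd)$ and does not use $\alpha$. It is powerful if
\[
\gamma_n\ge(1+\eps)\glab\ \wedge\ 20s\sqrt{L/n}.
\]
\end{theorem}

Combining the four theorems gives the exact effect of supervision.

\begin{corollary}\label{cor:gap}
Assume Conjecture \ref{conj}, $\log n\asymp\log d$ and $\theta>0$.
\begin{enumerate}[label=(\roman*),wide,labelindent=0pt]
\item If $\alpha\ge n^{-1/4+\eps}$, the boundary for polynomial-time tests is $(1+o(1))\glab$. The price of efficiency is
\begin{equation}\label{eq:ratio}
\frac{\glab}{\gamma_n^*}=1\vee\frac{\rho_\theta}{2(1-\theta)}\Biggl(1+\sqrt{1+\frac{4(1-\theta)sL}{n\alpha^4}}\Biggr).
\end{equation}
\item If $\alpha\ge\alpha_c$, the test $\overline\phi$ attains the boundary $\gamma_n^*$.
\item If $\alpha\le(1-\eps)\alpha_c$, there is $\eps'>0$ such that, at $\gamma_n=(1+\eps')\gamma_n^*$, a powerful test exists and all polynomial-time tests are powerless.
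\end{enumerate}
\end{corollary}

\begin{proof}
In (i) we have $\glab=o(sn^{-1/2-\eps})$, so Theorems \ref{thm:complow} and \ref{thm:compup} match. The second expression in the maximum \eqref{eq:ratio} is $\glab/\gscan$. It is a strictly decreasing function of $n\alpha^4/(sL)$ and equals $1$ at $A_\theta$. This gives (ii). It also gives (iii), because $\gamma_n^*\le8\sqrt{sL/n}=o(sn^{-1/2-\eps'})$ for small $\eps'$ when $\theta>0$.
\end{proof}

We now turn to the oracle model, where no conjecture is needed. For an integer $k=k_n\in[1,s]$, put
\[
\gamma_{n,k}=s\sqrt{\frac{L}{kn}}\ \wedge\ \frac{sL}{\alpha^2n}.
\]

\begin{theorem}\label{thm:sq}
There are constants $c,C>0$, depending only on $\theta$, such that the following hold for all large $n$.
\begin{enumerate}[label=(\roman*),wide,labelindent=0pt]
\item If $\gamma_n\le c\gamma_{n,k}$, every algorithm with $T\le d^k$ has risk at least $1$ against some valid oracle.
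\item Restrict the parameters to $\|\mu\|\le d$ and take $\xi=1/d$. If $\gamma_n\ge C\gamma_{n,k}$, some algorithm with $T\le d^{2k}$ has risk at most $4/d$ against every valid oracle.
\end{enumerate}
\end{theorem}

The restriction in (ii) is weaker than the assumption in \cite{YWYCL} that the class means have bounded entries. Taking $k$ constant shows that the rate for polynomially many queries is $s\sqrt{L/n}\wedge sL/(\alpha^2n)$. In particular, the rate $s/\sqrt n$ cannot be attained in this model when $\alpha^2=o(L/\sqrt n)$. Taking $k=s$ recovers the order of $\gamma_n^*$.

\subsection{Implication for Estimation}

The lower bounds rule out even weak estimation of the discriminant direction.

\begin{corollary}
Let $\hat v$ be an estimator with $\|\hat v\|=1$. Under the hypothesis of Theorem \ref{thm:infolow},
\[
\inf_{\cG_1(\gamma_n)}\E\,|\langle\hat v,\mu\rangle|/\|\mu\|\to0.
\]
Under the hypotheses of Theorem \ref{thm:complow}, the same holds if $\hat v$ is computed in polynomial time.
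\end{corollary}

\begin{proof}
Enlarging $\gamma_n$ shrinks $\cG_1$. Passing to subsequences, we may thus assume $\gamma_n\ge(1-\eps)\gamma_n^*$. Then either $n\gamma_n^2\gtrsim sL$, or else $\gamma_n\to0$ and $n\alpha^2\gamma_n\gtrsim sL$. If the conclusion fails, then along a subsequence $|\langle\hat v,\mu\rangle|\ge c\|\mu\|$ with probability at least $c>0$, uniformly over $\cG_1$.

Take $n'=\lceil\eps n/4\rceil$ further samples and form $U$ and $P\bX$ from them. Reject if $|\langle\hat v,U\rangle|$ or $(\|P\bX\hat v\|^2-n')/\sqrt{n'}$ exceeds $(sL)^{1/4}$. Both statistics are $O_\PP(1)$ under the null. On the event above, one of them is $\gtrsim\sqrt{sL}$ with high probability, by \eqref{eq:condlaw} and \eqref{eq:cn}. This test uses $n+n'$ samples and has risk at most $1-c+o(1)$. That contradicts the corresponding theorem with $\eps/2$ in place of $\eps$.
\end{proof}

\appendix

\section{Proofs of the Main Results}\label{app:main}

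All lower bounds use $\nu=0$. In that case $Y_iX_i=\sigma_i\mu+Y_ig_i$ is independent of $Y_i$. Observing the sample is therefore equivalent to observing the $n\times d$ matrix
\begin{equation}\label{eq:signed}
\sigma\mu^\top+G,\qquad \sigma_1,\dots,\sigma_n\text{ independent signs with mean }\alpha.
\end{equation}
To pass back to a sample, draw uniform labels $Y_i$ and multiply row $i$ by $Y_i$.

Theorems \ref{thm:infolow} and \ref{thm:complow} use the same prior. Each coordinate enters $S$ independently with probability $p$, and
\begin{equation}\label{eq:prior}
\mu=\beta1_S,\qquad p=\frac{s-s^{2/3}}d,\qquad \beta^2=\frac{\gamma_n}{4(s-2s^{2/3})}.
\end{equation}
By Chebyshev's inequality, $s-2s^{2/3}\le|S|\le s$ with high probability, and then $(0,\mu)\in\cG_1(\gamma_n)$. So it suffices to prove both theorems with the type-II error averaged over this prior.

The following lemma is a quantitative form of the lower bound of \cite{Ingster}. It is proved in \S\ref{pf:label}.

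\begin{lemma}\label{lem:label}
Fix $0\le a<\rho_\theta$. Let $u=h1_S+g$ with $h^2\le2aL$. Given $u$, coordinate $i$ belongs to $S$ independently with probability
\begin{equation}\label{eq:pi}
\pi_i=\frac{p\,e^{hu_i-h^2/2}}{1-p+p\,e^{hu_i-h^2/2}}.
\end{equation}
There is $c_0=c_0(a,\theta)>0$ such that, for large $n$ and all such $h$,
\[
\E\sum_{i=1}^d\pi_i^2\le d^{-2c_0},\qquad \TV\bigl(\mathrm{law}(u),N(0,\mathrm I_d)\bigr)\le d^{-c_0}.
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:infolow}}

Put $a_n=n\alpha^2\beta^2/(2L)$ and $b_n=ns\beta^4/(4L)$. By \eqref{eq:boundaries} and \eqref{eq:I},
\begin{equation}\label{eq:ab}
a_n\le(1-\eps)\rho_\theta+o(1),\qquad a_n+b_n\le(1-\eps)(1-\theta)+o(1),\qquad s\beta^2\to0.
\end{equation}

\paragraph{Separating labels from covariates.} Let $\zeta=\sigma-\alpha\one$ and $h=\alpha\sqrt n\beta$. Consider the observations
\[
u=h1_S+g,\qquad V=\beta\zeta1_S^\top+G.
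\]
Given $(\sigma,S)$, the matrix $n^{-1/2}\one u^\top+PV$ is Gaussian with identity covariance and mean $\sigma\mu^\top+(\alpha-\bar\sigma)\one\mu^\top$. Its total variation distance from \eqref{eq:signed} is thus at most
\[
\E\bigl[\sqrt n\,|\bar\sigma-\alpha|\,\|\mu\|\bigr]\le\beta\sqrt s\to0.
\]
The same map sends a standard Gaussian pair $(u,V)$ to a standard Gaussian matrix. It suffices to show that the law $\PP$ of $(u,V)$ is within $o(1)$ of the standard Gaussian law.

Let $\QQ$ be the law under which $u$ has the same marginal and $V$ is an independent standard Gaussian matrix. Apply Lemma \ref{lem:label} with $a=(1-\eps/2)\rho_\theta$. It remains to prove $\TV(\PP,\QQ)\to0$.

Write $\Pi_u$ for the posterior of $S$ given $u$. Write $\Lambda_A$ for the density of $\beta\zeta1_A^\top+G$ with respect to the law of $G$. Then
\[
\Lambda:=\frac{d\PP}{d\QQ}=\sum_{S'}\Pi_u(S')\Lambda_{S'}(V).
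\]
We work under the joint law of $(S,u,V)$. Let $\delta=c_0/9$. Split $\Lambda=\Lambda'+\Lambda''$, where $\Lambda'$ collects the terms with $R:=|S\cap S'|\le\delta s$.

\paragraph{Small overlaps.} Let $\zeta_1'$ be an independent copy of $\zeta_1$. The product $\zeta_1\zeta_1'$ is centered and lies in an interval of length at most $4$. For $R\le\delta s$, Lemma \ref{lem:hoeffding} and $b_n\le1$ give
\[
\E[\Lambda_{S'}(V)\mid S,u]=\bigl(\E e^{\beta^2R\zeta_1\zeta_1'}\bigr)^n\le e^{2n\beta^4R^2}\le d^{8\delta R}.
\]
If $S,S'$ are independent draws from $\Pi_u$, then $R$ is a sum of independent Bernoulli$(\pi_i^2)$ variables. The event $\sum_i\pi_i^2\le d^{-c_0}$ has high probability, and on it
\begin{equation}\label{eq:small}
\E[\Lambda'\mid u]\le\exp\Bigl(d^{8\delta}\sum_i\pi_i^2\Bigr)\le\exp(d^{-c_0/9}).
\end{equation}

\paragraph{Large overlaps.} We use the following fractional moment bound, proved in \S\ref{pf:renyi}.

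\begin{lemma}\label{lem:renyi}
Uniformly over $A\subseteq S$ with $|S|\le s$,
\[
\E[\Lambda_A(V)^\eps\mid S,u]\le\exp\{\eps(1+\eps)b_n|A|L+o(sL)\}.
\]
\end{lemma}

With high probability, $|S|\le s$ and all but $o(s)$ indices $i\in S$ satisfy $g_i\le L^{1/4}$. For these indices,
\[
\pi_i\le2p\,e^{h^2/2+hg_i}\le\exp\{-(1-\theta-a_n)L+o(L)\}.
\]
This event depends only on $(S,u)$. On it, every $A\subseteq S$ satisfies
\[
\Pi_u(S'\cap S=A)\le\prod_{i\in A}\pi_i\le\exp\{-(1-\theta-a_n)|A|L+o(sL)\}.
\]
The columns of $V$ outside $S$ are independent standard Gaussian vectors. Integrating them out turns $\Lambda_{S'}$ into $\Lambda_{S'\cap S}$. Apply Jensen's inequality to this integration, and then use subadditivity of $x\mapsto x^\eps$. On the same event we obtain
\begin{align*}
\E[(\Lambda'')^\eps\mid S,u]
&\le\sum_{A\subseteq S,\ |A|>\delta s}\Pi_u(S'\cap S=A)^\eps\;\E[\Lambda_A^\eps\mid S,u]\\
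&\le2^s\exp\bigl\{-\eps\,[1-\theta-a_n-(1+\eps)b_n]\,\delta sL+o(sL)\bigr\}.
\end{align*}
By \eqref{eq:ab}, the bracket is at least $(1-\theta)\eps^2-o(1)$. Hence $\Lambda''\to0$ in probability.

\paragraph{Conclusion.} Together with \eqref{eq:small}, this gives events $\Omega_n$ of probability $1-o(1)$ with $\E[\Lambda;\Omega_n]\le1+o(1)$. Since $\E[1/\Lambda]=1$, we get $\E[\Lambda+1/\Lambda-2;\Omega_n]\le o(1)$. The function $x+1/x-2$ is nonnegative and is bounded away from zero outside each neighborhood of $1$. So $\Lambda\to1$ in probability, and $\TV(\PP,\QQ)=\E(1-1/\Lambda)_+\to0$. \qed

\subsection{Proof of Theorem \ref{thm:infoup}}

Write $\tilde\mu=\Sigma^{-1/2}\mu$ and $c_n=\langle w,Z\rangle$, where $Z$ is the vector of true classes. Conditionally on $(Y,Z)$,
\begin{equation}\label{eq:condlaw}
U\sim N(c_n\tilde\mu,\mathrm I_d),\qquad P\bX=PZ\tilde\mu^\top+PG,\qquad P'\bX=P'Z\tilde\mu^\top+P'G,
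\end{equation}
and $U$ is independent of $P'\bX$. We have $\langle Y,Z\rangle=\alpha n+O_\PP(\sqrt n)$ and $\bar Y,\bar Z=O_\PP(n^{-1/2})$. Therefore
\begin{equation}\label{eq:cn}
c_n=\alpha\sqrt n+O_\PP(1),\qquad\|PZ\|^2=n-O_\PP(1),\qquad\|P'Z\|^2=n(1-\alpha^2)+O_\PP(\sqrt n).
\end{equation}
These estimates do not involve $(\nu,\mu)$. Abbreviate $I=I(\lambda)$, and note that $\lambda\to0$ and $I\ge(1+\eps)(1-\theta)sL$.

\paragraph{Type-I error.} Under the null, $\langle v,U\rangle$ and $\|P'\bX v\|^2$ are independent $N(0,1)$ and $\chi^2_{n-2}$ variables. Thus
\[
\log\E e^{\Psi(v)}\le\log2+\frac{n\alpha^2\lambda}2-\frac{n-2}2\bigl[\lambda+\log(1-\lambda)\bigr]=(1+o(1))I.
\]
Also $\log|\mathcal N|\le(1-\theta+o(1))sL$. By Markov's inequality and a union bound, the error is at most
\[
\exp\{(1-\theta)sL-(1-3\eta)I+o(I)\}.
\]
This tends to zero because $(1-3\eta)(1+\eps)>1$.

\paragraph{Type-II error.} If $\|\tilde\mu\|^2\ge\lambda$, some $v\in\mathcal N$ has $x:=\langle v,\tilde\mu\rangle\ge\sqrt{(1-\eta)\lambda}$. The conditional law of $\Psi(v)$ is stochastically increasing in $x\ge0$, so we may assume equality. Dropping the absolute value in \eqref{eq:scan} can only decrease the statistic. Its conditional mean is then
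\[
\sqrt{1-\eta}\,\alpha\sqrt n\,\lambda c_n+\frac{1-\eta}2\lambda^2\|P'Z\|^2\ge(2-2\eta)I-o_\PP(I).
\]
Here we used \eqref{eq:cn} and $n\alpha^2\lambda^2=o(I)$. Its conditional variance is at most $n\alpha^2\lambda+n\lambda^2/2+n\lambda^3=O(I)$. Chebyshev's inequality shows that the test rejects with high probability.

This proves the first assertion. The second follows from it and Theorem \ref{thm:compup}. \qed

\subsection{Proof of Theorem \ref{thm:complow}}

We construct a polynomial-time map from the problem in Conjecture \ref{conj} to \eqref{eq:signed}. Up to $o(1)$ in total variation, it sends the null to $\mu=0$ and the alternative to the prior \eqref{eq:prior}. The hypothesis gives, for large $n$,
\begin{equation}\label{eq:hyp}
\beta^2\le n^{-1/2-\eps},\qquad n\alpha^2\beta^2\le2(1-\eps+o(1))\rho_\theta L.
\end{equation}

\paragraph{Parameters.} Let $k=\lceil n^{\eps/4}\rceil$ and $q=\lceil2/\eps\rceil$, so that $\sqrt n\le k^q=O(k\sqrt n)$. Fix a constant integer $J\ge1$ such that $k^{2J}\ge d$ for large $n$. Put
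\[
r=q+J,\qquad\eta=\frac1{2(q+2J+2)},\qquad m=\lceil k^{1+\eta}\rceil,\qquad D=(km)^r.
\]
The input is an instance with
\[
N=rkm,\qquad K_2=rk,\qquad M=D^4,\qquad K_1=\lfloor\sqrt M\,k^{-\eta}\rfloor.
\]
These parameters satisfy the conditions of Conjecture \ref{conj}, and $M,N,n,d$ are polynomially related.

An \emph{$(a,b)$-selector} is a $0/1$ vector indexed by $[a]\times[b]$ with exactly one $1$ in each block $\{i\}\times[b]$. Divide the input columns into $r$ sets of $k$ blocks. Under the alternative, the planted columns in these sets define $(k,m)$-selectors $x_1,\dots,x_r$. We condition on them. The next lemma is proved in \S\ref{pf:tensor}.

\begin{lemma}\label{lem:tensor}
Let $\delta=K_1/\sqrt{2M}\asymp k^{-\eta}$. From the input one can compute, in polynomial time, a tensor whose law is within $o(1)$ in total variation of that of
\[
\iota\,\delta\,x_1\otimes\dots\otimes x_r+G,
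\]
where $\iota=0$ under the null and $\iota=1$ under the alternative.
\end{lemma}

By data processing, we may assume that the tensor has exactly this law.

\paragraph{Step 1: one matrix for each scale.} Append $J$ independent standard Gaussian tensors. Mix the $J+1$ tensors by an orthogonal matrix whose first column is $\one/\sqrt{J+1}$. This gives copies numbered $0,\dots,J$, with independent standard noise and with $\delta$ replaced by $\delta/\sqrt{J+1}$.

In copy $j$, contract each of the last $J-j$ modes with the unit vector $\one/\sqrt{km}$. Each contraction multiplies the signal by $\sqrt{k/m}$ and keeps the noise standard. Using the first $q$ modes as the row index, we obtain matrices
\[
W_j=\iota\,\delta_j\,x\,y_j^\top+G_j,\qquad \delta_j=\frac{\delta\,(k/m)^{(J-j)/2}}{\sqrt{J+1}},\qquad 0\le j\le J,
\]
with independent $G_j$. After a known reindexing, $x=x_1\otimes\dots\otimes x_q$ is a $(k^q,m^q)$-selector, and $y_j=x_{q+1}\otimes\dots\otimes x_{q+j}$ is a $(k^j,m^j)$-selector, with $y_0=1$. Note that $\delta_j^{-2}=O(k^{(J+2)\eta})$.

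\paragraph{Step 2: the label statistic.} Independently of the input, draw $\sigma^0$ as in \eqref{eq:signed} and $S^0$ as in \eqref{eq:prior}. Set
\[
h=\sqrt n\,\bar\sigma^0\beta,\qquad u=h1_{S^0}+g.
\]
Compute the posterior probabilities \eqref{eq:pi} and discard $S^0$. We have $h=\alpha\sqrt n\beta+O_\PP(\beta)$, so \eqref{eq:hyp} gives $h^2\le2(1-\eps/2)\rho_\theta L$ with high probability. Lemma \ref{lem:label}, applied conditionally on $\sigma^0$, yields
\begin{equation}\label{eq:ugood}
\TV\bigl(\mathrm{law}(u),N(0,\mathrm I_d)\bigr)\to0,\qquad\PP\Bigl(\sum_i\pi_i^2\le1\Bigr)\to1.
\end{equation}

\paragraph{Step 3: random codebooks.} Split $[n]$ as evenly as possible into $k^q$ groups. Define a matrix $F$ with $n$ rows and with columns indexed by $[k^q]\times[m^q]$. Column $(b,l)$ vanishes outside group $b$. On that group it is a uniformly random permutation of the corresponding entries of $\sigma^0-\alpha\one$. All these permutations are independent.

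Partition $[d]$ into the levels
\[
\Gamma_j=\{i:k^{-j-1}<\pi_i\le k^{-j}\}\quad(0\le j<J),\qquad\Gamma_J=\{i:\pi_i\le k^{-J}\}.
\]
Split $\Gamma_j$ as evenly as possible into $k^j$ groups, some of which may be empty. Define a matrix $C_j$ with rows indexed by $\Gamma_j$ and columns indexed by $[k^j]\times[m^j]$. Its entry in row $i$ and column $(b,l)$ is an independent Bernoulli$(\pi_i)$ variable if $i$ lies in group $b$, and is zero otherwise. The next lemma is proved in \S\ref{pf:norms}.

\begin{lemma}\label{lem:norms}
With high probability, $\|F\|^2=O(Lm^q)$ and $\max_j\|C_j\|^2=O(k^{2+J\eta})$.
\end{lemma}

Since $m^q=O(\sqrt n\,k^{1+q\eta})$, this lemma and \eqref{eq:hyp} imply that, with high probability,
\begin{equation}\label{eq:contraction}
\max_j\frac{\beta^2}{\delta_j^2}\|F\|^2\|C_j\|^2=O\bigl(Ln^{-\eps}k^{3+(q+2J+2)\eta}\bigr)=O(Ln^{-\eps/8})\le1.
\end{equation}
If the left side exceeds $1$, the map returns an arbitrary matrix. This event does not depend on the input and costs $o(1)$ in total variation.

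\paragraph{Step 4: the output.} For each $j$ set
\[
V_j=\frac{\beta}{\delta_j}FW_jC_j^\top+\Xi_j,
\]
where the $\Xi_j$ are independent centered Gaussian matrices. The covariance of $\mathrm{vec}(\Xi_j)$ is
\[
\mathrm I-(\beta/\delta_j)^2\,(C_jC_j^\top)\otimes(FF^\top),
\]
which is positive semidefinite by \eqref{eq:contraction}. Let $V$ be the $n\times d$ matrix whose columns in $\Gamma_j$ are given by $V_j$. Conditionally on all variables drawn in Steps 2 and 3,
\begin{equation}\label{eq:V}
V=\iota\,\beta\,(Fx)B^\top+G,\qquad\text{where }B_{\Gamma_j}=C_jy_j.
\end{equation}
The map returns $n^{-1/2}\one u^\top+PV$. All steps take polynomial time. In the analysis we define $V$ by \eqref{eq:V} on the failure event as well, which changes the output law by $o(1)$.

\paragraph{The null hypothesis.} Here $V$ is standard Gaussian and independent of $u$. By \eqref{eq:ugood}, the output is within $o(1)$ of a standard Gaussian matrix.

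\paragraph{The alternative.} The selector $y_j$ picks one column of $C_j$ for each group. Given $(\sigma^0,u)$, the entries of $B$ are therefore independent Bernoulli$(\pi_i)$ variables. This is the posterior law of $1_{S^0}$, so $(\sigma^0,B,u)$ has the law of $(\sigma^0,1_{S^0},u)$.

Likewise, $\sigma:=\alpha\one+Fx$ is obtained from $\sigma^0$ by a permutation that is independent of $(\sigma^0,B,u)$. The entries of $\sigma^0$ are i.i.d., and the conditional law of $(B,u)$ depends on $\sigma^0$ only through $\bar\sigma^0=\bar\sigma$. Hence $(\sigma,B,u)$ has that same law. In other words, $\sigma$ is distributed as in \eqref{eq:signed}, $\mu=\beta B$ is an independent draw from the prior, and $u=\sqrt n\,\bar\sigma\mu+g$ with independent $g$. Since $PFx=P\sigma$, the output equals
\[
\bar\sigma\one\mu^\top+P\sigma\mu^\top+\bigl(n^{-1/2}\one g^\top+PG\bigr).
\]
The first two terms add up to $\sigma\mu^\top$, and the last is an independent standard Gaussian matrix. This is \eqref{eq:signed}.

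Composing a polynomial-time test with this map gives a test for the clique problem whose risk is larger by at most $o(1)$. The theorem now follows from Conjecture \ref{conj}. \qed

\subsection{Proof of Theorem \ref{thm:compup}}

\paragraph{Type-I error.} Under the null, the three events in \eqref{eq:efficient} have probabilities at most $O(L^{-1/2})$, $L^{-2}$ and $1/d$. These bounds follow from the Gaussian tail bound, Chebyshev's inequality, and Lemma \ref{lem:chi} with $t=2L$, respectively.

\paragraph{Type-II error, case (i): $\gamma_n\ge20s\sqrt{L/n}$.} Some coordinate has $\mu_j^2\ge5\sqrt{L/n}$. Given $Z$, the variable $\|P\bX_{\cdot j}\|^2$ is noncentral $\chi^2_{n-1}$. By \eqref{eq:cn}, its noncentrality is at least $4.5\sqrt{nL}$ with high probability. At that value its standard deviation is $O(\sqrt n)$. Chebyshev's inequality and monotonicity in the noncentrality show that the third event occurs with high probability.

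\paragraph{Type-II error, case (ii): $(1+\eps)\glab\le\gamma_n<20s\sqrt{L/n}$.} In this case $n\alpha^2\to\infty$. By \eqref{eq:cn}, the conditional mean $z=c_n\mu$ of $U$ satisfies $\|z\|^2\ge2(1+\eps/2)\rho_\theta sL$ with high probability. Condition on $(Y,Z)$ with this property.

If some $z_j^2\ge9L$, the first event occurs with high probability. Otherwise put $a=(1+\eps/4)\rho_\theta$. The coordinates with $z_j^2<2aL$ contribute at most $2asL$ to $\|z\|^2$. So at least $\eps\rho_\theta s/18$ coordinates satisfy $z_j^2\ge2aL$. Call them strong.

Suppose $\theta\le1/4$. If $a\ge1$, each strong coordinate has $|U_j|\ge\sqrt{2L}$ with probability at least $1/2$. If $a<1$, this probability is at least $d^{-(1-\sqrt a)^2-o(1)}$, and $(1-\sqrt a)^2<\theta$. In both cases the expected number of exceedances diverges. By independence, the first event occurs with high probability.

Suppose $\theta>1/4$. Then $N_0=d^{1-4\rho_\theta+o(1)}$. Each coordinate is at least as likely to be counted in the second event as under the null. The strong coordinates raise the expected count to $N_0+N_1$, where
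\[
N_1\ge d^{\theta-(2\sqrt{\rho_\theta}-\sqrt a)^2-o(1)}.
\]
Since $\rho_\theta<a<4\rho_\theta$, the limiting exponent exceeds $\theta-\rho_\theta=(1-4\rho_\theta)/2$. Thus $N_1/(L\sqrt{N_0})\to\infty$. The variance of the count is at most $N_0+N_1$, so the second event occurs with high probability. \qed

\subsection{Proof of Theorem \ref{thm:sq}}

\paragraph{Lower bound.} In this part, $O(\cdot)$ hides constants that depend only on $\theta$. Let $\PP_0$ be the law of one sample when $\nu=\mu=0$. For $|S|=s$, let $\PP_S$ be its law when $\nu=0$ and $\mu=\beta1_S$, where now $\beta^2=\gamma_n/(4s)$.

Run the algorithm with the answers $\E_0f$. Let $T'$ be the number of distinct queries in this run; we may assume $T'\ge1$. Put $H'=\log(3T')$, so that $1\le H'\le H\wedge2kL$. Say that $f$ \emph{exposes} $S$ if $\Delta_S:=|\E_Sf-\E_0f|$ exceeds the tolerance of $f$ under $\PP_S$. If some $S$ is exposed by none of the $T'$ queries, the same answers are valid under $\PP_0$ and $\PP_S$, and the risk is at least $1$.

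Suppose instead that every $S$ is exposed. Then a single query $f$ exposes a family $\mathcal C$ on which $\E_Sf-\E_0f$ has constant sign, and which contains a fraction at least $1/(2T')\ge e^{-H'}$ of all $s$-sets. For $S\in\mathcal C$, the two terms in the tolerance give
\[
0<\Var_0f\le1-(\E_Sf)^2+2\Delta_S\le\frac{n\Delta_S^2}{2H}+\frac{2n\Delta_S^2}{H}.
\]
Let $\PP_{\mathcal C}$ be the average of $\PP_S$ over $\mathcal C$. Take square roots, average over $\mathcal C$, and apply the Cauchy--Schwarz inequality. This yields
\begin{equation}\label{eq:chilow}
\chi^2(\PP_{\mathcal C},\PP_0)\ge\frac{2H'}{5n}.
\end{equation}

For an upper bound, let $S,S'$ be independent and uniform on $\mathcal C$. Put $R=|S\cap S'|$ and $x=\beta^2R$. By \eqref{eq:signed},
\[
\chi^2(\PP_{\mathcal C},\PP_0)=\E[\cosh x+\alpha^2\sinh x-1]\le\E[(\alpha^2x+x^2)e^x].
\]
Let $t=\log(d/s^2)=(1-2\theta+o(1))L$. If $S'$ were uniform over all $s$-sets, Lemma \ref{lem:hoeffding} would give $\E e^{tR}\le(1+se^t/d)^s\le e$. Restricting $S'$ to $\mathcal C$ gives $\E e^{tR}\le e^{1+H'}\le e^{2H'}$. By Jensen's inequality, $W=tR/(2H')$ satisfies $\E e^W\le e$. Moreover $x=\omega W$, where
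\[
\omega=\frac{2\beta^2H'}t=O(c)\Bigl(\frac{H'}{\sqrt{knL}}\wedge\frac{H'}{\alpha^2n}\Bigr)=O(c)\Bigl(\sqrt{\frac{H'}n}\wedge\frac{H'}{\alpha^2n}\Bigr).
\]
Since $H'\le2sL=o(n)$, we have $\omega\le1/2$ for large $n$. For $c\le1$ it follows that
\[
\chi^2(\PP_{\mathcal C},\PP_0)=O(\alpha^2\omega+\omega^2)=O(c)\,H'/n.
\]
This contradicts \eqref{eq:chilow} when $c$ is small.

\paragraph{Upper bound.} Put $\Delta=\sqrt{kL/n}\to0$, so that $\gamma_{n,k}=(s/k)(\Delta\wedge\Delta^2/\alpha^2)$. For each $k$-element support, take a $1/2$-net of its unit sphere with at most $5^k$ points. Let $\mathcal V$ consist of these vectors multiplied by $2^{-j}$, for $0\le j\le\lceil\log_2d\rceil$. For each $v\in\mathcal V$, query the real and imaginary parts of $e^{\mathrm i\langle v,X\rangle}$ and $Ye^{\mathrm i\langle v,X\rangle}$.

For large $n$ there are at most $d^{2k}$ queries, so $H\le3kL$. With probability at least $1-2/d$, all the complex expectations are obtained within $4\Delta$. Their moduli are
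\[
e^{-\|v\|^2/2}\,|\cos\langle v,\mu\rangle|\qquad\text{and}\qquad\alpha\,e^{-\|v\|^2/2}\,|\sin\langle v,\mu\rangle|,
\]
which do not depend on $\nu$. Reject if some estimated modulus differs by more than $4\Delta$ from its value at $\mu=0$. The type-I error is at most $2/d$.

Under the alternative, the $k$ largest entries of $\mu$ have squared norm at least $k\gamma_n/(4s)$. So some net vector has $\langle v,\mu\rangle^2\ge k\gamma_n/(16s)$. Halve it until $x=|\langle v,\mu\rangle|\le1$. The resulting $v$ lies in $\mathcal V$, and for large $n$,
\[
x^2\ge\frac14\wedge\frac{k\gamma_n}{16s}\ge\frac C{16}\Bigl(\Delta\wedge\frac{\Delta^2}{\alpha^2}\Bigr).
\]
The two moduli differ from their null values by at least $x^2/4$ and $\alpha x/2$. For a large constant $C$, one of these exceeds $8\Delta$. The type-II error is thus at most $2/d$. \qed

\section{Proofs for Technical Lemmas}

\subsection{Proof of Lemma \ref{lem:label}}\label{pf:label}

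Formula \eqref{eq:pi} is Bayes' rule. Let $\ell=e^{hu_1-h^2/2}$ and $f=1-p+p\ell$, and let $\E_0$ denote expectation under $u_1\sim N(0,1)$. For $t\in(0,1]$ and $p\le1/2$,
\[
\E\pi_1^2=\E_0\frac{(p\ell)^2}{f}\le2\,\E_0\bigl[(p\ell)^2\wedge p\ell\bigr]\le2\,\E_0(p\ell)^{1+t}\le2p^{1+t}d^{t(1+t)a}.
\]
Since $p=d^{\theta-1+o(1)}$, this gives
\[
\E\sum_i\pi_i^2\le d^{\,t(1+t)[a-1/(1+t)+\theta/t]+o(1)}.
\]
Now $\rho_\theta=\sup_{0<t\le1}\{1/(1+t)-\theta/t\}$. Indeed, for $\theta>0$ the maximizer is $1\wedge\sqrt\theta/(1-\sqrt\theta)$, and for $\theta=0$ the supremum is approached as $t\to0$. Some fixed $t$ therefore makes the exponent negative.

For the second bound, note that
\[
\E_0(\sqrt f-1)^2\le\E_0\frac{(f-1)^2}f\le\E\pi_1^2+2p^2.
\]
Squared Hellinger distance is subadditive over independent coordinates and bounds the squared total variation distance. The latter is thus at most $\E\sum_i\pi_i^2+2dp^2$. Finally $dp^2=d^{2\theta-1+o(1)}$ is a negative power of $d$, so both claims hold for small $c_0$. \qed

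\subsection{Proof of Lemma \ref{lem:renyi}}\label{pf:renyi}

Let $t=\beta\sqrt{|A|}$, which tends to zero uniformly in $A$. For a scalar standard Gaussian $g$, put $\ell_t(g)=\E_{\zeta_1}\exp(t\zeta_1g-t^2\zeta_1^2/2)$. Given $S\supseteq A$ and $u$, the columns of $V$ in $A$ have density $\Lambda_A$. The expectation in the lemma therefore equals $(\E\ell_t^{1+\eps})^n$.

We have $\E\zeta_1=0$, $\E\zeta_1^2\le1$ and $|\zeta_1|\le2$. Taylor's theorem in $t$ gives $|\ell_t(g)-1|\le Ct^2(1+g^2)e^{2|g|}$ for $t\le1$. Hence $\E|\ell_t-1|^3=O(t^6)$. Also $\E\ell_t=1$, and
\[
\E(\ell_t-1)^2=\E e^{t^2\zeta_1\zeta_1'}-1\le t^4/2+O(t^6).
\]
For all $z\ge-1$,
\[
(1+z)^{1+\eps}\le1+(1+\eps)z+\tfrac12\eps(1+\eps)z^2+C|z|^3.
\]
Taking $z=\ell_t-1$ gives $n\log\E\ell_t^{1+\eps}\le\eps(1+\eps)nt^4/4+O(nt^6)$. To finish, observe that $nt^4/4\le b_n|A|L$ and $nt^6=o(sL)$. \qed

\subsection{Proof of Lemma \ref{lem:tensor}}\label{pf:tensor}

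Write row $i$ of the input as $(a_{i1},\dots,a_{ir})$ with $a_{it}\in\{\pm1\}^{km}$. Put $T_i=a_{i1}\otimes\dots\otimes a_{ir}\in\{\pm1\}^D$, and return
\[
2^{-1/2}\Bigl(M^{-1/2}\sum_{i=1}^MT_i+G\Bigr).
\]
Condition on the planted rows and columns, if there are any. The $T_i$ are then independent. For an unplanted row, $T_i$ has mean zero and identity covariance. For a planted row, it has mean $\Theta=x_1\otimes\dots\otimes x_r$.

Fix a Borel set $\mathcal B\subseteq\R^D$ and let $\psi(z)=\PP(z+G\in\mathcal B)$. Differentiating the Gaussian density shows that $\psi$ is $1$-Lipschitz and that its third derivative in a direction $v$ is at most $\sqrt6\|v\|^3$ in absolute value.

Replace each planted $T_i$ by $\Theta+G_i$, with independent standard Gaussian $G_i$. The differences are independent and centered, and each has expected squared norm at most $2D$. So $\E\psi(M^{-1/2}\sum_iT_i)$ changes by at most $\sqrt{2K_1D/M}=O(D^{-1/2})$.

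Next replace the unplanted $T_i$ by independent standard Gaussians, one at a time. The first two moments agree, so each replacement changes the expectation by $O((D/M)^{3/2})$. The total change is $O(D^{3/2}/\sqrt M)=O(D^{-1/2})$.

Both bounds are uniform in $\mathcal B$. After the replacements, the output is Gaussian with identity covariance and mean $\iota K_1\Theta/\sqrt{2M}$. \qed

\subsection{Proof of Lemma \ref{lem:norms}}\label{pf:norms}

\paragraph{The matrix $F$.} This matrix is block diagonal. Each block has $m^q$ columns and $n_b\le\lceil n/k^q\rceil\le m^q$ rows. By Hoeffding's inequality and a union bound, with high probability every nonempty group satisfies
\[
\frac1{n_b}\Bigl(\sum_{i\text{ in group }b}(\sigma_i^0-\alpha)\Bigr)^2=O(L).
\]
Condition on such a $\sigma^0$. The columns $z$ of block $b$ are i.i.d.\ and satisfy $\|z\|^2\le4n_b$. The matrix $\E zz^\top$ is invariant under permutations of the coordinates. Its eigenvalue on $\one$ is the quantity displayed above. If $n_b\ge2$, its other eigenvalues are equal, and are at most $4n_b/(n_b-1)\le8$. Hence $\|\E zz^\top\|=O(L)$.

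Apply Lemma \ref{lem:matrix} with $t=CLm^q$ for a large constant $C$. The squared norm of the block exceeds $t$ with probability at most $n_be^{-CL/4}$. The sum over blocks is $nd^{-C/4}=o(1)$, since $\log n\asymp L$.

\paragraph{The matrices $C_j$.} Condition on $(\sigma^0,u)$ with $\sum_i\pi_i^2\le1$, which has high probability by \eqref{eq:ugood}. Then $|\Gamma_j|\le k^{2j+2}$ for $j<J$. The same holds for $j=J$ because $d\le k^{2J}$. Each group in $\Gamma_j$ thus has at most $k^{j+2}$ elements.

Since $\pi_i\le k^{-j}$ on $\Gamma_j$, each column sum of $C_j$ has mean at most $k^2$. Each row sum has mean at most $(m/k)^j=O(k^{J\eta})$. Both $k^2$ and $k^{J\eta}$ grow as positive powers of $n$, and there are polynomially many rows and columns. By Chernoff's inequality, with high probability all column sums are $O(k^2)$ and all row sums are $O(k^{J\eta})$. The squared norm of a nonnegative matrix is at most the product of its largest row sum and its largest column sum. \qed

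\section{Supporting Lemmas}

The proofs use the following known inequalities.

\begin{lemma}[\cite{Hoeffding}]\label{lem:hoeffding}
If $W$ is centered and lies in an interval of length $b$, then $\E e^{tW}\le e^{t^2b^2/8}$. If $S\subseteq[d]$ is a fixed $s$-set and $S'$ is a uniformly random $s$-set, then $\E e^{t|S\cap S'|}\le(1-s/d+se^t/d)^s$.
\end{lemma}

\begin{lemma}[\cite{LM}]\label{lem:chi}
For $t>0$, $\PP(\chi^2_n\ge n+2\sqrt{nt}+2t)\le e^{-t}$.
\end{lemma}

\begin{lemma}[Matrix Chernoff bound, \cite{Tropp}]\label{lem:matrix}
Let $A_1,\dots,A_m$ be independent positive semidefinite $b\times b$ matrices with $\|A_l\|\le R$. If $t\ge e^2\|\sum_l\E A_l\|$, then $\PP(\|\sum_lA_l\|\ge t)\le b\,e^{-t/R}$.
\end{lemma}

\end{document}
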